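# CORRECTION IS NOT HARMLESS: MINIMAX SUBGROUP HARM OF RETRAINING ON VERIFIED LABELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a learner be designed so that fixing training labels never hurts a hidden subgroup? We study the worst case over corruptions and verification queries. True labels come from a class of VC dimension $d$, groups have mass at least $\alpha$, and the learner retrains on the $n$ partially corrected examples alone. For linear concepts and learners that are accurate under bounded label noise, we determine the minimax loss of worst-group accuracy exactly in the small-group limit. If $n=d\alpha^{-\rho}$ with $\rho>0$ not an integer, and $1/\alpha\ll d\le\mathrm{poly}(1/\alpha)$, the loss tends to $1/\lceil\rho\rceil$. The lower bound holds with two groups, an arbitrarily small corruption rate, and perfect detection precision. For all $\alpha\le1/4$ and $2d\le n\le2^{d/5}$, the minimax loss of the most harmed group has order $\min\{1,\log(1/\alpha)/\log(n/d)\}$. Both upper bounds hold for every VC class, with randomized predictions and no group information. Finally, averaging least-squares fits along a regularization path comes within a factor $O(\log(1/\alpha))$ of this rate and tolerates arbitrary label corruption. Its overall accuracy gain equals the fraction of labels corrected, up to an error that vanishes as $n/d$ grows. The guarantees are statistical, and we do not bound running time.

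## 1 Introduction

A training set with fewer wrong labels can produce a worse classifier for its weakest group. In *Detection Is Not Repair*, Anonymous (2027) report a CelebA experiment in which 99.38% of the queried labels are errors. Fixing them lowers worst-group accuracy (WGA) by 4.92 percentage points (pp).

That paper also proves a limit on query allocation. For one logistic learner, a group-blind policy can fall almost 50 pp short of a group-aware policy. Verification never lowers WGA in that construction, so the theorem does not address the observed harm. The harm might come from the particular training procedure, in which case a better learner would remove it.

We therefore optimize over learners: *how much subgroup harm from correct relabeling is unavoidable?* We allow the learner to be randomized and computationally unbounded, and to predict with any function. We also assume that the true labels are realizable. With clean labels, $\tilde O(d/(\alpha\varepsilon))$ examples then give error $\varepsilon$ on every group of mass $\alpha$. In contrast, limiting the harm of partial cleaning to a small $\varepsilon$ takes $d\,(1/\alpha)^{\Theta(1/\varepsilon)}$ examples for linear concepts in sufficiently high dimension.

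We prove three results.

1. **The exact minimax harm.** For linear concepts and learners accurate under bounded noise, the minimax drop in WGA tends to $100/k$ pp when $n$ is polynomially between $d/\alpha^{k-1}$ and $d/\alpha^k$. The limit is taken as $\alpha\to0$ with $1/\alpha\ll d\le\mathrm{poly}(1/\alpha)$ (Section 3).
2. **A logarithmic rate for groups of any mass up to 1/4.** For linear concepts and $2d\le n\le2^{d/5}$, the minimax loss of the most harmed group has order $\min\{1,\log(1/\alpha)/\log(n/d)\}$. The lower bound requires only that the learner be accurate on clean data (Section 4).
3. **A learner for which detection gives repair.** For every VC class, we construct a learner whose test error tracks the fraction of wrong labels, however they are placed. Its harm to hidden groups is $O(\log^2(2/\alpha)/\log(n/d))$ for all $\alpha$ at once (Section 5).

## 2 Setting and Measures of Harm

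### 2.1 Verification and Retraining

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions. Our lower bounds use the linear class
$$\mathcal H_d=\{x\mapsto\mathbf 1\{\langle w,x\rangle>0\}:w\in\mathbb R^d\}.$$

An *instance* consists of a distribution $D$, a true concept $h\in\mathcal H$, a corruption rule, and a verification rule. Inputs $X_1,\dots,X_n$ are drawn independently from $D$. The corruption rule produces labels $y\in\{0,1\}^n$. The verification rule picks $Q\subseteq[n]$ and replaces $y_i$ by $h(X_i)$ for each $i\in Q$. Both rules may be randomized and may inspect the whole sample.

A learner $\mathcal A$ maps a labeled dataset to a predictor $f:\mathcal X\to[0,1]$, where $f(x)$ is the probability of predicting 1. Its outputs before and after verification are $f_\varnothing$ and $f_Q$. As in Anonymous (2027), retraining treats verified and unverified labels alike: the learner receives neither $Q$ nor the old labels.

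For a group $g\subseteq\mathcal X$ and a partition $\mathcal G$ of $\mathcal X$, define
$$\mathrm{Acc}_g(f)=1-\mathbb E_D\big[|f-h|\mid g\big],\qquad \mathrm{WGA}(f)=\min_{g\in\mathcal G}\mathrm{Acc}_g(f).$$
The utility of verification is $U(Q)=\mathrm{WGA}(f_Q)-\mathrm{WGA}(f_\varnothing)$.

### 2.2 Harm vs. Accuracy

We use two measures of harm:
$$\mathrm{Harm}^{\mathrm{WGA}}_\alpha(\mathcal A)=\sup\mathbb E[-U(Q)],\qquad
\mathrm{Harm}_\alpha(\mathcal A)=\sup\mathbb E\Big[\sup_{D(g)\ge\alpha}\big(\mathrm{Acc}_g(f_\varnothing)-\mathrm{Acc}_g(f_Q)\big)\Big].$$
Both outer suprema range over instances. The first also ranges over partitions whose groups all have mass at least $\alpha$. The second measure protects every set of that mass, including sets chosen after retraining. Considering the group that is worst after verification gives
$$\mathrm{Harm}^{\mathrm{WGA}}_\alpha\le\mathrm{Harm}_\alpha.\tag{1}$$

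A learner that ignores its data causes no harm, so we also require accuracy. Under *bounded noise* (Massart & Nédélec, 2006), each label is flipped independently, with a probability that may depend on its input and is at most $2/5$. This covers the flip rates of both synthetic noise regimes in Anonymous (2027). Let $\mathrm{Err}(\mathcal A)$ be the supremum of the expected test error $\mathbb E\,\mathbb E_D|f_\varnothing-h|$ over $D$, $h\in\mathcal H$, and bounded noise.

Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3 Unavoidable Harm Follows a Staircase

**Theorem 1 (Exact minimax harm).** *Fix a non-integer $\rho>0$. Let $\alpha\to0$, and let $d$ and $n$ depend on $\alpha$ so that*
$$\alpha d\to\infty,\qquad\log d=O(\log(1/\alpha)),\qquad n=d\,\alpha^{-\rho+o(1)}.$$

*(a) Every sequence of learners for $\mathcal H_d$ with $\mathrm{Err}\to0$ satisfies*
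$$\liminf\ \mathrm{Harm}^{\mathrm{WGA}}_\alpha\ \ge\ \frac1{\lceil\rho\rceil}.$$
*For every fixed $\eta>0$, this remains true over instances with two groups, an expected corrupted fraction of at most $\eta$, and queries that all find errors.*

*(b) For every sequence of classes of VC dimension at most $d$, there are learners with $\mathrm{Err}\le\alpha^{\rho-o(1)}$ and*
$$\limsup\ \mathrm{Harm}_\alpha\ \le\ \frac1{\lceil\rho\rceil}.$$

By (1), both measures have the same minimax limit for linear concepts.

**Table 1:** Limiting minimax drop in WGA under the assumptions of Theorem 1.

| Exponent $\rho$ | Sample size | Minimax drop |
|---|---|---|
| $(0,1)$ | between $d$ and $d/\alpha$ | 100 pp |
| $(1,2)$ | between $d/\alpha$ and $d/\alpha^2$ | 50 pp |
| $(2,3)$ | between $d/\alpha^2$ and $d/\alpha^3$ | 33.3 pp |
| $(k-1,k)$ | between $d/\alpha^{k-1}$ and $d/\alpha^k$ | $100/k$ pp |

From the second row onward, fully cleaned data would give WGA tending to 100%. The harm persists well beyond the sample size needed to learn every group.

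**Mechanism of harm.** Suppose the learner predicts 1 with average probability $p$ on a set $P$ of positively labeled inputs. Choose a slice of $P$ with mass about $\alpha$. We arrange a linear concept for which the labels in this slice are right and the other labels in $P$ are wrong. The verifier erases the wrong positives. It also fixes false negatives, in about $1/\alpha$ new patterns that each resemble the slice.

The retrained learner cannot tell which pattern was there before. If its harm is at most $\varepsilon$, it must predict 1 with average probability about $p-\varepsilon$ or more across all of them. Each repetition multiplies the complexity of the labeling by about $1/\alpha$. After $\lceil\rho\rceil$ steps, the labeling can be hidden in independent noise around the zero concept, where accuracy forces the prediction to 0. Hence $\lceil\rho\rceil\varepsilon\ge1-o(1)$ (Appendix A).

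**Attainment by graded predictions.** The optimal learner covers reliably positive regions with intersections of concepts and their complements. It lowers its prediction by $1/k$ each time it passes to sets that cover about $\alpha$ times as much new mass. If a set is reliably positive before verification, its intersection with $\{h=1\}$ is reliably positive afterward. That intersection is almost entirely covered one level later, so almost every point loses at most one level (Appendix C).

## 4 More Data Reduces Harm Only Logarithmically

The next result is non-asymptotic and includes groups of constant mass.

**Theorem 2 (Minimax rate).** *Let $0<\alpha\le1/4$ and $n\ge2d$, and put*
$$\Lambda=\min\Big\{1,\frac{\log(1/\alpha)}{\log(n/d)}\Big\}.$$

*(a) Suppose $n\le2^{d/5}$. If a learner for $\mathcal H_d$ has expected error at most $1/8$ on correctly labeled samples, for every $D$ and $h$, then $\mathrm{Harm}_\alpha\ge\Lambda/256$.*

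*(b) Every class of VC dimension at most $d$ has a learner with $\mathrm{Harm}_\alpha\le C\Lambda$ and $\mathrm{Err}\le C(d/n)\log^2(en/d)$.*

**Harmless learners must be local.** Suppose two labelings agree on a halfspace. One can be turned into the other by two corrections, each toward a suitable linear concept. A learner with small harm must therefore fit the labels in that halfspace about equally well under both. Repeating this argument forces it to fit random lookup tables that have more entries than there are samples (Appendix B). The harmed group in this proof is fixed before the sample is drawn.

## 5 Averaged Retraining Turns Detection into Repair

The learners above have no accuracy guarantee under systematic corruption. To obtain one, we fit least-squares predictors built from concepts in $\mathcal H$, with a penalty on their size. We average the fits over $\Theta(\log(n/d))$ geometrically spaced penalties.

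**Theorem 3 (Repair under arbitrary corruption).** *Let $\mathcal H$ have VC dimension at most $d$, let $n\ge2d$, and put $\varepsilon_n=(d/n)^{1/12}$. There are two learners, neither depending on $\alpha$, that satisfy*
$$\mathrm{Harm}_\alpha\le C\,\frac{\log^2(2/\alpha)}{\log(n/d)}\qquad\text{for all }\alpha\in(0,1].$$
*With probability at least $1-d/n$ over the inputs, the following hold for all $h\in\mathcal H$ and all $y\in\{0,1\}^n$.*

*(a) For every $g\in\mathcal H\cup\{\mathbf 1\}$, the output $f$ of the first learner satisfies*
$$\Big|\mathbb E_D\big[g\,|f-h|\big]-\frac1n\#\{i:g(X_i)=1,\ y_i\ne h(X_i)\}\Big|\le C\varepsilon_n.$$

*(b) The second learner has test error at most $2\eta+C\varepsilon_n$, where $\eta$ is the fraction of wrong labels.*

*The second learner also satisfies $\mathrm{Err}\le C\varepsilon_n$.*

**Correction counts determine gains.** Apply part (a) before and after verification, and identify $g$ with the set it indicates. This gives
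$$\mathrm{Acc}_g(f_Q)-\mathrm{Acc}_g(f_\varnothing)=\frac{\#\{\text{errors corrected in }g\}}{nD(g)}\pm\frac{C\varepsilon_n}{D(g)}.$$
At a fixed budget, detection precision thus determines the overall accuracy gain up to $C\varepsilon_n$. Any VC family of candidate groups can be added to $\mathcal H$, with the corresponding increase in $d$. Groups outside that family remain protected by the harm bound. For linear concepts and fixed $\alpha\le1/4$, Theorem 2(a) shows that the rate $1/\log(n/d)$ is optimal in its range of $n$.

**Mechanism of averaging.** The residual of each fit is nearly orthogonal to everything computable from fits with much larger penalties. This includes fits to the other label vector. The pointwise accuracy losses along the path therefore behave like increments of a supermartingale with bounded total variance. Their sum is rarely large, however long the path is, and averaging divides it by the path length (Appendix D).

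## 6 Related Work

**Label cleaning and model updates.** The closest work is Anonymous (2027), which supplies the verification protocol and the motivating observation. Its theorem optimizes over queries for a fixed learner, whereas ours optimize over learners against arbitrary queries. Adebayo et al. (2023) study how label errors affect group disparity metrics. Bansal et al. (2019) and Yan et al. (2021) seek model updates that introduce few new errors, using access to the old model. Yin et al. (2026) learn from records containing both the old and the corrected label. We know of no earlier minimax bound on subgroup harm from retraining on corrected labels.

**Monotonicity in learning.** Bousquet et al. (2022) make expected risk monotone in the number of independent samples. Larsen et al. (2026) study adversaries that add correctly labeled examples. In strategyproof classification (Meir et al., 2012), an agent must not gain by misreporting its own labels. Here, corrections anywhere must leave every sufficiently large group nearly unharmed.

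**Robust prediction and regularity.** Blanc (2026) shows that randomized predictors attain the optimal error $\eta$ under adversarial label noise, and relates this to multiaccuracy. Theorem 3(a) uses that connection. The new part of Theorem 3 is the simultaneous harm bound. Błasiok et al. (2023) show that size-penalized least squares yields multicalibration, and inequality (6) is a form of their argument. Comparisons across model sizes also appear in Dwork & Tankala (2025) and Eaton et al. (2026). Our analysis adapts the stopping argument of John & Nirenberg (1961), the energy inequality of Garsia (1973), and the decomposition by lags of McLeish (1975).

## 7 Discussion and Conclusion

For high-dimensional linear concepts, no accurate learner avoids subgroup harm from correct relabeling. The least possible harm decreases logarithmically with the sample size, and for small groups it follows the staircase of Theorem 1.

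These are worst-case statements. They do not show that a particular acquisition heuristic causes harm on a particular dataset. The upper bounds assume realizable true labels and use randomized predictions.

**Future directions.** We leave open (1) whether the extra factor $\log(2/\alpha)$ in Theorem 3 is necessary under arbitrary corruption, (2) which guarantees efficient learners can attain, and (3) how the minimax harm changes when the learner sees the correction history.

## A Correction Chain and Proof of Theorem 1(a)

We build $k=\lceil\rho\rceil$ random verification instances. The corrected dataset of each has the same law as the uncorrected dataset of the next. Accuracy determines the learner's behavior at both ends of the chain.

### A.1 Domain and Linear Concepts

Fix $\eta\in(0,1/2)$. Since $k>\rho$ and $\log n=O(\log(1/\alpha))$, we can fix an integer $t\ge1$ with $n\alpha^{t(k-\rho)/2}\to0$. Set
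$$r=t5^t,\quad\beta=\frac{\eta2^{1-k}}r,\quad w=\lfloor\beta/\alpha\rfloor,\quad s=\lfloor d/8\rfloor,\quad M=\Big\lfloor\frac d{4kw}\Big\rfloor,\quad q=2wM.$$
The numbers $r$ and $\beta$ are constant. Both $w$ and $M$ tend to infinity, the latter because $\alpha d\to\infty$.

The distribution $D$ gives mass $1-\eta$ to a background point $\bot$. It spreads the remaining mass uniformly over
$$x=(b,z,x_2,\dots,x_k)\in[sw]\times[r]\times[q]^{k-1}.$$

Number the pairs $(b,z)$ by distinct integers $\nu$. Embed $x$ using the features $1,\nu,\dots,\nu^{2s}$ and one-hot encodings of $x_2,\dots,x_k$. Embed $\bot$ as zero. This uses $2s+1+(k-1)q\le d$ coordinates.

For sets $W_i\subseteq[q]$, the box $\{x:x_i\in W_i\text{ for all }i\}$ is where the linear form
$$\tfrac12-\sum_i\mathbf 1\{x_i\notin W_i\}$$
is positive. Subtracting $\prod_{l=1}^s(\nu-\nu_l)^2$ restricts the box to any $s$ chosen pairs $(b,z)$. Boxes, restricted boxes, and the empty set are therefore linear concepts. All of them label $\bot$ by 0.

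### A.2 Random Labelings and Verification Steps

Draw independent maps $\pi_2,\dots,\pi_k:[q]\to\{0,\dots,w\}$, each uniform among maps that take every nonzero value exactly $M$ times. Let
$$Z=\{x\neq\bot:\pi_i(x_i)\ne0\text{ for all }i\},\qquad P_0=Z.$$
For $1\le j\le k$, draw a uniform function $R:[sw]\times[w]^{j-1}\to[r]$ and define
$$P_j=\{x\in Z:z=R(b,\pi_2(x_2),\dots,\pi_j(x_j))\}.$$
Then $D(P_j)=\beta$ for $j\ge1$.

In step $j$, we draw $P'=P_j$. We then construct a set $P$, a group $g$, and a true concept $h$.

**Step 1.** Choose a uniform $s$-subset $T\subseteq[sw]$. Put $P=Z$, $g=P'\cap\{b\in T\}$, and $h=\mathbf 1_g$.

**Step $j\ge2$.** Choose $a\in[w]$ uniformly and put $T=\pi_j^{-1}(a)$. Form $W$ by adding to $T$ a uniform $(w-1)M$-subset of $\pi_j^{-1}(0)$. Put
$$P=\{x:x_j\in W,\ \pi_i(x_i)\ne0\text{ for }i\ne j,\ z=R(b,\pi_2(x_2),\dots,\pi_{j-1}(x_{j-1}),a)\},$$
$$g=P\cap Z=P\cap\{x_j\in T\}=P'\cap\{x_j\in T\},\qquad h=\mathbf 1_Z.$$
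By symmetry, $W$ is a uniform half of $[q]$ and $T$ is a uniform $M$-subset of $W$. The pair $(W,T)$, the maps $\pi_i$ with $i\ne j$, and the uniform function $R(\cdot,a)$ are independent. Hence $P$ has the law of $P_{j-1}$. Given $P$, the set $T$ is still a uniform $M$-subset of $W$.

**Validity of the corrections.** In every step, $D(g)=\beta/w\ge\alpha$. The uncorrected labels are $y=\mathbf 1_P$. Consider any label vector $y'$ with
$$\mathbf 1_{P'}(X_i)\le y_i'\le\mathbf 1_Z(X_i)\quad\text{for all }i.\tag{2}$$
In step 1, labels change only from 1 to 0, and only outside $g$. In later steps, they change from 0 to 1 inside $Z$ and from 1 to 0 outside $Z$. Every change agrees with $h$. Thus querying $Q=\{i:y_i\ne y_i'\}$ produces $y'$, and every query finds an error. The label of $\bot$ is always right, so the expected corrupted fraction is at most $\eta$.

For $j<k$, we take $y'=\mathbf 1_{P'}$.

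### A.3 Hiding the Last Labeling in Noise

In step $k$, partition $Z$ according to the value of $(b,\pi_2(x_2),\dots,\pi_k(x_k))$. This gives $N=sw^k=\Theta(d\alpha^{-k})$ blocks, each of mass at most $1/N$. The probability that some block contains more than $t$ sample points is at most $n(n/N)^t$. This tends to zero by the choice of $t$. On that event, take $y'=\mathbf 1_{P'}$.

Otherwise, condition on the maps $\pi_i$ and the inputs. The values of $R$ on different blocks are independent. In a block with $1\le c\le t$ sample points, let $p$ be the probability that at least one of them lies in $P'$. Then $p\le t/r\le5^{-c}$.

If one does lie in $P'$, label all $c$ points by 1. If none does, draw their labels from
$$\frac{\mathrm{Bernoulli}(1/5)^{\otimes c}-p\,\delta_{(1,\dots,1)}}{1-p},$$
independently across blocks. This is a probability distribution because $p\le5^{-c}$. Label all points outside $Z$ by 0.

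These labels satisfy (2). After averaging over $R$, the labels inside $Z$ are independent $\mathrm{Bernoulli}(1/5)$ variables. Given the maps $\pi_i$, the dataset is therefore within total variation $o(1)$ of a bounded-noise sample for the zero concept. The retrained predictor $f'$ in step $k$ satisfies
$$\mathbb E\,\mathbb E_Df'\le\mathrm{Err}+o(1)=o(1).\tag{3}$$

### A.4 Telescoping Worst-Group Accuracy

Use the partition $\{g,g^c\}$ and write $\mathrm{avg}_Sf=\mathbb E_D[f\mid S]$. We have $h=1$ on $g$, and $\bot$ carries at least a $1-\eta$ fraction of $g^c$. Hence every predictor satisfies
$$\big|\mathrm{WGA}(f)-\min\{\mathrm{avg}_gf,\ 1-f(\bot)\}\big|\le\eta.$$

Let $f$ and $f'$ be the predictors before and after verification in step $j$. Define
$$V_j=\mathbb E\min\{\mathrm{avg}_{P'}f',\ 1-f'(\bot)\},\qquad V_0=1.$$
By (3) and $D(P')=\beta$, we have $V_k=o(1)$.

**After verification.** The corrected labels do not depend on the choice of $T$. Given the maps $\pi_i$, the function $R$, and $f'$, the mean of $\mathrm{avg}_gf'$ is therefore $\mathrm{avg}_{P'}f'$. Jensen's inequality gives $\mathbb E\,\mathrm{WGA}(f')\le V_j+\eta$.

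**Before verification.** For $j\ge2$, the pair $(P,f)$ has the law of $(P',f')$ in step $j-1$. The slices of $P$ along $x_j$ have equal mass. Given $(P,f)$, the value $\mathrm{avg}_gf$ is thus the mean of $M$ draws without replacement from numbers in $[0,1]$ whose mean is $\mathrm{avg}_Pf$. Its variance is at most $1/(4M)$, so
$$\mathbb E\,\mathrm{WGA}(f)\ge V_{j-1}-\eta-o(1).$$

The same bound holds for $j=1$. There, $f$ is trained on a clean sample for the linear concept $\mathbf 1_Z$. Both $Z$ and $\bot$ have constant mass, so $\mathbb E\,\mathrm{avg}_gf=\mathbb E\,\mathrm{avg}_Zf\to1$ and $\mathbb Ef(\bot)\to0$.

The expected drops in WGA over the $k$ steps therefore sum to at least $1-2k\eta-o(1)$. Some step has expected drop at least $1/k-2\eta-o(1)$. Fixing the random maps and sets in that step gives an instance with at least this expected drop. Since $\eta$ can be arbitrarily small, Theorem 1(a) follows. ∎

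## B Locality and Proof of Theorem 2(a)

**Construction.** The assumption $2d\le n\le2^{d/5}$ implies $d\ge30$. Set
$$m=\lfloor d/4\rfloor,\qquad q=\lfloor1/(2\alpha)\rfloor\ge2,\qquad k=\Big\lceil\frac{\log(2n/m)}{\log q}\Big\rceil.$$
Since $2n/m\le16n/d\le n$, we have $k\le\lceil d/5\rceil\le d/4$. Also $1/\alpha<2(q+1)\le q^3$ and $16n/d\le(n/d)^5$. Hence
$$k\le1+15\,\frac{\log(n/d)}{\log(1/\alpha)}\le\frac{16}\Lambda.$$

Let $D$ be uniform on points $(b,z,x_1,\dots,x_k)\in[m]\times\{0,1\}\times[q]^k$. Use a one-hot encoding of $(b,z)$ and the features $x_i,x_i^2$, for a total of $2m+2k\le d$ coordinates. The linear concepts then include all Boolean functions of $(b,z)$, all slices $\{x_j=a\}$, and the complements of these slices.

For $0\le j\le k$, let $F_j=z\oplus R(b,x_1,\dots,x_j)$, where $R$ is a uniform Boolean function. Let $e_j$ be the expectation of $\mathbb E_D|f-F_j|$ when $f$ is trained on labels given by $F_j$.

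**Endpoints.** Since $F_0$ is linear, $e_0\le1/8$. For $j=k$, the address $(b,x_1,\dots,x_k)$ of a test point is absent from the sample with probability at least $1-n/(mq^k)\ge1/2$. Its label is then an independent fair coin. Thus $e_k\ge1/4$.

**One level.** Draw $F'=F_j$ and an independent uniform $a\in[q]$. Define
$$F=z\oplus R(b,x_1,\dots,x_{j-1},a),\qquad E=\{x_j=a\}.$$
The function $F$ has the law of $F_{j-1}$ and is independent of $a$. It agrees with $F'$ on $E$.

For $c\in\{0,1\}$, the group $g_c=E\cap\{F=c\}$ has mass $1/(2q)\ge\alpha$. Let $F^c$ equal $F$ on $E$ and $1-c$ elsewhere. Passing from $F$ to $F^c$ is a verification for the concept that equals $c$ on $E$ and $1-c$ elsewhere. Passing from $F^c$ to $F'$ is a verification for the constant concept $c$. Both concepts equal $c$ on $g_c$.

Let $f$ and $f'$ be trained on $F$ and $F'$. For fixed $R$ and $a$, two applications of the definition of harm give
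$$\mathbb E\,\mathbb E_D\big[|f'-c|\mid g_c\big]\le\mathbb E\,\mathbb E_D\big[|f-c|\mid g_c\big]+2\,\mathrm{Harm}_\alpha.$$
Average over $c$, $a$, and $R$. Each of $F$ and $F'$ is independent of $a$, so $e_j\le e_{j-1}+2\,\mathrm{Harm}_\alpha$. Summing over $j$ yields $\mathrm{Harm}_\alpha\ge1/(16k)\ge\Lambda/256$. ∎

## C The Layered Learner and Attainment

This appendix proves Theorems 1(b) and 2(b). We compare two runs of the learner on the same inputs and then pass to the population.

### C.1 Uniform Convergence

Write $D_n$ and $\mathbb E_n$ for empirical measure and expectation over sample indices. By Sauer's lemma, $\mathcal H$ has at most $(en/d)^d$ traces on $n\ge d$ points.

We use the Vapnik–Chervonenkis inequalities in the following form (see Boucheron et al., 2005). Suppose a class of sets has at most $\Pi$ traces on any $2n$ points, and put $\xi=\log(4\Pi/\delta)/n$. Each of the following holds for all sets $S$ in the class with probability at least $1-\delta$:
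$$D(S)\le2D_n(S)+C\xi,\qquad|D(S)-D_n(S)|\le C\sqrt\xi.\tag{4}$$
We always take $\delta=d/n$.

### C.2 The Learner

Fix an integer $k\ge2$ and $\gamma\in(0,1/2]$. Let $\theta=C_0k(d/n)\log(en/d)$ for a sufficiently large absolute constant $C_0$.

A *literal* is a set $\{c=1\}$ or $\{c=0\}$ with $c\in\mathcal H$. Let $\mathcal C_i$ consist of the intersections of at most $i$ literals, including $\mathcal X$. A concept $\hat h\in\mathcal H$ *explains* the labels $y$ if
$$D_n(T\cap\{y\ne\hat h\})\le0.45\,D_n(T)+\theta\quad\text{for all }T\in\mathcal C_{k+1}.$$
For $0\le i\le k-2$, a set $S\in\mathcal C_{i+1}$ is *$i$-certified* for $y$ if
$$D_n(S\cap T\cap\{y=0\})\le0.45\,D_n(S\cap T)+\theta\quad\text{for all }T\in\mathcal C_{k-i}.$$

The learner assigns a level $\tau(x)\in\{0,\dots,k\}$ to every input and returns $f=1-\tau/k$.

- **Some $\hat h$ explains $y$.** Select $\{\hat h=1\}$ at level 0. This set is 0-certified. Assign level 0 to its points and level $k$ to all others.
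- **No concept explains $y$.** Process $i=1,\dots,k-2$ in order. While some $i$-certified set has unassigned empirical mass at least $\gamma^i$, select it and assign level $i$ to its unassigned points. Finally, assign level $k-1$ to all remaining points.

In both cases,
$$\sum_{S\text{ selected}}\gamma^{\mathrm{level}(S)}\le1.\tag{5}$$
In particular, at most $\gamma^{2-k}$ sets are selected.

**Lemma 4.** *Let $E$ be a literal, and suppose $y'\ge y$ at every sample point in $E$. Let $\tau$ and $\tau'$ be the corresponding level functions. For every integer $s\ge1$,*
$$D_n(E\cap\{\tau'>\tau+s\})\le\gamma^s+20\theta\gamma^{2-k}.$$

*Proof.* A point in this event has $\tau\le k-2$. It therefore belongs to a set $S$ selected for $y$ at level $i=\tau$.

Suppose first that $y'$ is explained, and let $\hat h'$ be the concept chosen. Then the point lies in $W=S\cap E\cap\{\hat h'=0\}\in\mathcal C_{k+1}$. Every sample point in $W$ has either $y=0$ or $y'=1\ne\hat h'$. Apply the certificate of $S$ with $T=E\cap\{\hat h'=0\}$, and the explanation inequality with $T=W$. Together they give $D_n(W)\le0.9D_n(W)+2\theta$, so $D_n(W)\le20\theta$. Summing over selected sets gives $20\theta\gamma^{2-k}$.

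Suppose instead that $y'$ is not explained. Then $\tau'\le k-1$, so $i+s\le k-2$. If $T\in\mathcal C_{k-i-s}$, then $E\cap T\in\mathcal C_{k-i}$. Since $y'\ge y$ on $E$, the set $S\cap E$ is therefore $(i+s)$-certified for $y'$. The stopping condition at level $i+s$ gives
$$D_n(S\cap E\cap\{\tau'>i+s\})<\gamma^{i+s}.$$
By (5), these masses sum to at most $\gamma^s$. ∎

### C.3 Harm and Accuracy

**Proposition 5.** *For $n\ge2d$, the layered learner satisfies*
$$\mathrm{Harm}_\alpha\le\frac{1+8\gamma/\alpha}k+\frac{C\theta\gamma^{2-k}}\alpha,\qquad\mathrm{Err}\le C\theta.$$

*Proof.* The pointwise loss of accuracy is $\ell=(2h-1)(f_\varnothing-f_Q)$. Apply Lemma 4 on $\{h=1\}$, and again on $\{h=0\}$ with the two label vectors exchanged. This gives
$$D_n(k\ell>s)\le2\gamma^s+40\theta\gamma^{2-k}.$$

For $1\le s<k$, the set $\{k\ell>s\}$ is determined by $s$, by $h$, by which case each run is in, and by at most $2\gamma^{2-k}$ selected sets with their levels. Each selected set uses at most $k$ literals. The class of all such sets thus has $\log\Pi\le Ck\gamma^{2-k}d\log(en/d)$. By (4), with probability at least $1-d/n$,
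$$\mathbb E_D(k\ell-1)_+=\sum_{s=1}^{k-1}D(k\ell>s)\le8\gamma+Ck\theta\gamma^{2-k}.$$
Every group of mass at least $\alpha$ satisfies
$$\mathbb E_D[\ell\mid g]\le\frac1k+\frac{\mathbb E_D(k\ell-1)_+}{k\alpha}.$$
The failure event contributes at most $d/n\le\theta$. This proves the harm bound.

For accuracy, condition on the inputs and suppose $T$ contains $N\ge1$ of them. Under bounded noise, Hoeffding's inequality bounds the probability of more than $0.45N+n\theta$ flips in $T$ by
$$\exp\big(-2(0.05N+n\theta)^2/N\big)\le e^{-0.4n\theta}.$$
The class $\mathcal C_{k+1}$ has at most $(3(en/d)^d)^{k+1}$ traces on the sample. For large $C_0$, the true concept $h$ therefore explains $y$ with probability at least $1-d/n$.

The learner then returns some explaining concept $\hat h$. On each of $\{h=1,\hat h=0\}$ and $\{h=0,\hat h=1\}$, every label disagrees with one of the two concepts. As in Lemma 4, each set has empirical mass at most $20\theta$. By (4), $D(h\ne\hat h)\le C\theta$ except with probability $d/n$. ∎

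**Proof of Theorem 1(b).** Take $k=\max\{2,\lceil\rho\rceil\}$ and $\gamma=\alpha/\log(1/\alpha)$. Then $\theta=\alpha^{\rho+o(1)}$, which gives the accuracy bound. If $\rho<1$, the harm bound is trivial. If $\rho>1$, then $\gamma/\alpha\to0$ and
$$\theta\gamma^{2-k}/\alpha=\alpha^{\rho-k+1+o(1)}\to0.$$
Proposition 5 gives harm at most $1/k+o(1)$. ∎

**Proof of Theorem 2(b).** Let $k_0=\lfloor\log(n/d)/(2\log(1/\alpha))\rfloor$. Take $k=\max\{2,k_0\}$ and $\gamma=\alpha$. The accuracy bound follows from $k\le C\log(en/d)$. If $k_0<2$, then $\Lambda\ge1/4$ and the harm bound is trivial. Otherwise $\alpha^{1-k}\le\sqrt{n/d}$, and the harm is at most
$$\frac9k+Ck\log(en/d)\sqrt{d/n}\le\frac Ck\le C\Lambda.\qquad∎$$

## D Path Averaging and Proof of Theorem 3

We define the two learners, prove a comparison inequality on the sample, and then apply uniform convergence. If $n<2^{12}d$, a constant predictor satisfies all the claims for large $C$. We therefore assume
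$$L=\big\lfloor\tfrac1{12}\log_2(n/d)\big\rfloor\ge1.$$

### D.1 Penalized Fits

A *circuit* is a sequence of gates. Each gate is a concept in $\mathcal H$, a real constant, a sum, difference or product of two earlier gates, or the indicator that an earlier gate is positive. Write $\mathrm{size}(u)$ for the least number of gates computing $u$. Maxima and clipping to $[0,1]$ cost $O(1)$ gates. Inner products and norms below are taken with respect to $\mathbb E_n$.

For $\lambda>0$, define
$$V(\lambda)=\inf_{u:\mathcal X\to[0,1]}\big(\|y-u\|^2+\lambda\,\mathrm{size}(u)\big).$$
The zero function shows that $V(\lambda)\le1+\lambda$. For $j=L+1,\dots,2L$, put $\lambda_j=4^{-j}$ and choose $u_j$ whose objective is at most $V(\lambda_j)+\lambda_j$. Then $\mathrm{size}(u_j)\le4^j+2$. The two learners return
$$f=\frac1L\sum_{j=L+1}^{2L}u_j\qquad\text{and}\qquad\tilde f=\mathrm{clip}(10f-4.5).$$

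If $\phi$ can be computed from $u_j$ with $s\ge1$ further gates, then
$$|\langle y-u_j,\phi\rangle|\le C\sqrt{\lambda_js}\,\|\phi\|.\tag{6}$$
To see this, assume $\|\phi\|>0$ and compare $u_j$ with $\mathrm{clip}(u_j+c\phi)$, where $c=\langle y-u_j,\phi\rangle/\|\phi\|^2$. The squared error falls by at least $\langle y-u_j,\phi\rangle^2/\|\phi\|^2$, while the size grows by at most $s+C$. Near-optimality of $u_j$ gives (6).

### D.2 Comparing Two Regularization Paths

Let $y'$ be obtained from $y$ by verification for $h$. Primes denote fits to $y'$. Put $\sigma=2h-1$, so that $\sigma(y-y')\le0$. The pointwise loss of accuracy is $\ell=\sigma(f-f')$.

**Lemma 6.** *For every integer $1\le m\le L$,*
$$\mathbb E_n(L\ell-5m^2)_+\le Cm2^{-m/2}.$$

*Proof.* Put $K=2^m$ and fix one residue class of the indices $j$ modulo $m$. List its fits in increasing order of $j$ as $v_1,\dots,v_J$ and $v_1',\dots,v_J'$, and set $v_0=v_0'=0$. The penalties are $\mu_i=\mu_1K^{-2(i-1)}$, with $\mu_1\le K^{-2}$. Define
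$$a_i=\sigma(v_i-v_i'),\qquad S_i=\sum_{l=1}^ia_l.$$
Thus $a_0=S_0=0$ and $|a_i|\le1$. Since $L\ell$ is the sum of $S_J$ over the $m$ residue classes, it suffices to prove
$$\mathbb E_n(S_J-5m)_+\le CK^{-1/2}.\tag{7}$$

**Total size of earlier fits.** Using $v_i$ as a candidate at penalty $\mu_{i+1}\le\mu_i/4$ gives
$$V(\mu_{i+1})\le V(\mu_i)+\mu_i-\tfrac34\mu_i\,\mathrm{size}(v_i).$$
Summing yields $\sum_i\mu_i\,\mathrm{size}(v_i)\le C$, and likewise for $v_i'$. Put
$$s_i=i+\sum_{1\le l<i}\big(\mathrm{size}(v_l)+\mathrm{size}(v_l')\big),\qquad\omega_i=\sqrt{\mu_is_i}.$$
Since $\sum_{i>l}\mu_i\le C\mu_l/K^2$ and $\sum_ii\mu_i\le C/K^2$, we obtain
$$\sum_i\omega_i^2\le C/K^2.\tag{8}$$

Call a function *$i$-simple* if it is computed from $h$ and the fits $v_l,v_l'$ with $l<i$, using $O(i)$ further gates. Its size is at most $Cs_i$. The next two estimates also hold with $y'$ and $v_i'$ in place of $y$ and $v_i$.

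**Slowly varying tests.** Suppose each $\phi_i$ is $i$-simple and $\phi_0=0$. For $l\le i$, inequality (6) gives
$$|\langle y-v_i,\phi_l-\phi_{l-1}\rangle|\le CK^{l-i}\omega_l\|\phi_l-\phi_{l-1}\|.$$
Sum over all pairs $l\le i$, then apply Cauchy–Schwarz and (8):
$$\sum_i|\langle y-v_i,\phi_i\rangle|\le\frac CK\Big(\sum_i\|\phi_i-\phi_{i-1}\|^2\Big)^{1/2}.\tag{9}$$

**Localized energy.** Suppose $\chi_1\le\dots\le\chi_J$ are indicators and each $\chi_i$ is $i$-simple. Put $\Delta_i=v_i-v_{i-1}$ and $\mathcal E=\sum_i\mathbb E_n[\chi_i\Delta_i^2]$. We have
$$(y-v_{i-1})^2-(y-v_i)^2=\Delta_i^2+2\Delta_i(y-v_i).$$
Multiply by $\chi_i$ and sum over $i$. The left side telescopes pointwise to at most $\chi_J$. The test $\chi_i\Delta_i$ is computed from $v_i$ with $Cs_i$ further gates. Hence (6) and (8) give $\mathcal E\le\mathbb E_n\chi_J+(C/K)\sqrt{\mathcal E}$, and so
$$\sum_i\mathbb E_n[\chi_i\Delta_i^2]\le2\,\mathbb E_n\chi_J+C/K^2.\tag{10}$$

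**A pointwise potential inequality.** Fix $t\ge1$ and let $\Psi(x)=\frac12(x-t)_+^2$. Define
$$b_i=a_i-a_{i-1},\quad\psi_i=\Psi'(S_{i-1}+a_{i-1}),\quad r_i=\Psi'(S_i),\quad\chi_i=\mathbf 1\Big\{\max_{0\le l<i}S_l>t-1\Big\}.$$
The function $\Psi$ is convex and has a 1-Lipschitz derivative. With $x=S_{i-1}+a_{i-1}$, these properties give
$$\Psi(S_i)\le\Psi(x)+\psi_ib_i+\tfrac12b_i^2,\qquad\Psi(S_{i-1})\ge\Psi(x)-\psi_ia_{i-1}+\tfrac12(\psi_i-r_{i-1})^2.$$
Subtracting, we obtain
$$\Psi(S_i)-\Psi(S_{i-1})+\tfrac12(\psi_i-r_{i-1})^2\le\psi_ia_i+\tfrac12\chi_ib_i^2.\tag{11}$$
The factor $\chi_i$ can be inserted because all terms of (11) vanish when $\chi_i=0$.

Write $p(c)=D_n(\max_{0\le i\le J}S_i>c)$. Since $b_i^2\le2\Delta_i^2+2(\Delta_i')^2$, inequality (10) gives
$$\tfrac12\sum_i\mathbb E_n[\chi_ib_i^2]\le4p(t-1)+C/K^2,\qquad\sum_i\|b_i\|^2\le C.\tag{12}$$
The second bound uses (10) with all indicators equal to 1.

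**Stopping.** We treat two choices together: $\zeta_i\equiv1$, and $\zeta_i=\mathbf 1\{\max_{0\le l<i}S_l\le t+4\}$. In either case, put
$$\tau=\sum_{i=1}^J\zeta_i,\qquad\phi_i=\zeta_i\psi_i,\qquad W=\sum_i\mathbb E_n\big[\zeta_i(\psi_i-r_{i-1})^2\big].$$
Each $\phi_i$ is nonnegative and $i$-simple. We have $\phi_1=0$, and we set $\phi_0=0$. Where $i\ge2$ and $\zeta_i=1$,
$$|\phi_i-\phi_{i-1}|\le|\psi_i-r_{i-1}|+|b_{i-1}|.$$
At each sample point, $\zeta_i$ switches to zero at most once, and the jump in $\phi_i$ is then at most 5. By (12), $\sum_i\|\phi_i-\phi_{i-1}\|^2\le2W+C$.

The direction of the corrections enters through the identity
$$a_i=\sigma(y-y')-\sigma(y-v_i)+\sigma(y'-v_i').$$
Its first term is nonpositive. Applying (9) to $\sigma\phi_i$ on both paths therefore gives
$$\sum_i\langle\phi_i,a_i\rangle\le\frac CK\sqrt{W+1}\le\frac W2+\frac CK.$$
Multiply (11) by $\zeta_i$, sum over $i$, and average over the sample. The terms $W/2$ cancel, and (12) leaves
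$$\mathbb E_n\Psi(S_\tau)\le4p(t-1)+C/K.\tag{13}$$

**Tail bound.** For the second choice of $\zeta_i$, we have $\Psi(S_\tau)\ge8$ wherever $\max_iS_i>t+4$. Thus
$$p(t+4)\le\tfrac12p(t-1)+C/K.$$
Iterating over $t=1,6,\dots,5m-4$ gives $p(5m)\le2^{-m}+C/K\le C/K$.

For the first choice, (13) with $t=1$ gives $\|(S_J-1)_+\|\le C$. By Cauchy–Schwarz,
$$\mathbb E_n(S_J-5m)_+\le\|(S_J-1)_+\|\sqrt{p(5m)}\le CK^{-1/2}.$$
This proves (7). ∎

### D.3 Generalization

We use Warren's bound in the form given by Goldberg & Jerrum (1995). A family of $M\ge s$ real polynomials of degree at most $\Delta$ in $s$ variables has at most $(8e\Delta M/s)^s$ sign patterns in $\{-,0,+\}^M$.

Consider circuits of size at most $s$ that end in an indicator gate, evaluated on $2n$ points. There are at most $(Cs^2)^s$ wirings and $(2en/d)^{ds}$ choices of traces for the concept gates. Fix both. At a given point, each assignment of outcomes to the indicator gates makes every gate input a polynomial in the constants, of degree at most $2^s$. All outputs are therefore determined by the signs of at most $2ns2^s$ polynomials in $s$ variables. Since $\log n\le d\log(en/d)$, we get
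$$\log\Pi\le Cs^2d\log(en/d).$$

Take $s=C2^{4L}\le C(n/d)^{1/3}$, which covers every function used below and its level sets. By (4), with probability at least $1-d/n$, the empirical and population measures of all these sets differ by at most
$$\kappa=C(d/n)^{1/6}\sqrt{\log(en/d)}.$$
Integrating over level sets gives the same bound for the expectations of these functions, when they take values in $[0,1]$. Note that $L\kappa+2^{-L}\le C\varepsilon_n$.

### D.4 Harm, Repair, and Bounded Noise

**Harm.** Let $m=\lceil2\log_2(2/\alpha)\rceil$. If $m>L$, the claimed bound is trivial. Otherwise $1/\alpha\le2^{L/2}\le(n/d)^{1/24}$, so $\kappa/\alpha\le C/L$. On the event of Appendix D.3, Lemma 6 shows that every group of mass at least $\alpha$ satisfies
$$\mathbb E_D[\ell_+\mid g]\le\frac{5m^2}L+\frac1\alpha\Big(\frac{Cm2^{-m/2}}L+\kappa\Big)\le\frac{Cm^2}L.$$
The failure event contributes at most $d/n\le C/L$. This proves the harm bound for $f$. The map $f\mapsto\tilde f$ is nondecreasing and 10-Lipschitz, so $\sigma(\tilde f-\tilde f')\le10\ell_+$. The bound for $\tilde f$ follows.

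**Repair.** At every sample point,
$$|f-h|-|y-h|=\sigma(y-f).\tag{14}$$
For $g\in\mathcal H\cup\{\mathbf 1\}$, apply (6) with $\phi=g\sigma$ and average over $j$. This gives $|\langle y-f,g\sigma\rangle|\le C2^{-L}$. Combining it with (14) and uniform convergence proves part (a). Part (b) follows from part (a) with $g=\mathbf 1$, because $|\tilde f-h|\le2|f-h|$ pointwise.

**Bounded noise.** Condition on the inputs. Apply Hoeffding's inequality and a union bound over the traces counted in Appendix D.3. With probability at least $1-d/n$, every set $T$ in that class satisfies
$$D_n(T\cap\{y\ne h\})\le0.4\,D_n(T)+\kappa.$$

Let $T_j=\{|u_j-h|>0.45\}$. The test $\sigma\mathbf 1_{T_j}$ is computed from $u_j$ with $O(1)$ further gates. Inequality (6) and identity (14), applied to $u_j$, give
$$0.45\,D_n(T_j)\le\mathbb E_n\big[\mathbf 1_{T_j}|u_j-h|\big]\le0.4\,D_n(T_j)+\kappa+C2^{-j}.$$
Hence $D(\bigcup_jT_j)\le C(L\kappa+2^{-L})\le C\varepsilon_n$. Outside this union, $|f-h|\le0.45$ and so $\tilde f=h$. The two failure events add at most $2d/n$ to the expected error. The second learner therefore has $\mathrm{Err}\le C\varepsilon_n$. ∎
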